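# What Interpolation Buys in Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-sum min-max problem has an *interpolating adversary* when its $n$ components share the same inner maximizer. Sebbouh, Cuturi and Peyré showed that this assumption improves their guarantee for randomized stochastic gradient descent ascent (RSGDA) on nonconvex-strongly concave problems. We ask how much it can gain for the best algorithm. Let $\kappa$ be the condition number, and count component gradients in units of $L\Delta\epsilon^{-2}$, up to logarithms. When the components are reweightings of one separable objective, the optimal complexity of linear-span algorithms is $\min\{n^{2/3}\kappa^{1/6},\sqrt{n\kappa}\}$ for all $n\ge\kappa^{5/4}$. For arbitrary interpolating problems we prove the upper bound $\kappa+\min\{n^{3/4}\kappa^{1/8},\sqrt{n\kappa}\}$. Without interpolation, $\sqrt{n\kappa}$ is necessary when $n\ge\kappa$. Interpolation therefore gives a polynomial speedup over a range of sample sizes, and this speedup disappears once $n\ge\kappa^2$.

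## 1 Introduction

**Min-max problems with a shared best response.** We study
$$
\min_{\theta}\ \phi(\theta),\qquad \phi(\theta)=\max_{v}F(\theta,v),\qquad F=\frac1n\sum_{i=1}^nF_i, \tag{1}
$$
where $\theta$ and $v$ range over Euclidean spaces. Each $F_i$ is $L$-smooth and $\mu$-strongly concave in $v$, and $\kappa=L/\mu$. The adversary *interpolates* if, for every $\theta$, one point $v^*(\theta)$ maximizes all the $F_i(\theta,\cdot)$. The components may still disagree about $\theta$.

**Interpolation in gradient descent ascent.** This one-sided assumption comes from Sebbouh et al. (2022, §3.2.1), who motivate it by the separable structure of distributionally robust training. It lowers their bound for RSGDA from $O(\kappa^3\epsilon^{-4})$ to $O(\kappa^2\epsilon^{-4})$. That compares two upper bounds for one method, and leaves open whether the problem itself has become easier.

There is reason for doubt. A step of length $\epsilon/L$ in $\theta$ can move $v^*(\theta)$ by $\sqrt\kappa\,\epsilon/L$ at little cost in objective value. Each component gradient in $\theta$ can then change by $\sqrt\kappa\,\epsilon$, with or without interpolation. So the quantity that governs the usual analysis of variance reduction does not improve.

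**Our Contributions.** We show that interpolation restricts the *direction* of the sampling error. The components can drift far apart only in directions where all of them are strongly curved. A proximal step barely moves in such a direction, so the error stays harmless until that curvature has gone. We quantify this delay from both sides. The table gives the results for $n\ge\kappa$, in units of $L\Delta\epsilon^{-2}$ and up to logarithms, where $\Delta$ bounds the initial gap.

| Components | Lower bound | Upper bound |
|---|---|---|
| No interpolation | $\sqrt{n\kappa}$ | not studied here |
| Interpolating | $\min\{n^{2/3}\kappa^{1/6},\sqrt{n\kappa}\}$ | $\kappa+\min\{n^{3/4}\kappa^{1/8},\sqrt{n\kappa}\}$ |
| Reweighted separable | $\min\{n^{2/3}\kappa^{1/6},\sqrt{n\kappa}\}$ | $\kappa+\min\{n^{2/3}\kappa^{1/6},\sqrt{n\kappa}\}$ |

The bounds match for $n\ge\kappa^{5/4}$ in the last row and for $n\ge\kappa^2$ in the middle row. Below these thresholds a gap remains. The lower bounds concern linear-span algorithms with arbitrary adaptive or random sampling.

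## 2 Background

### 2.1 Assumptions

Algorithms start at the origin, with $\phi(0)-\inf\phi\le\Delta$ and $\epsilon^2\le L\Delta$. The letters $c$ and $C$ denote small and large absolute constants.

**Assumption 2.1.** Each $F_i$ has an $L$-Lipschitz gradient, and each $F_i(\theta,\cdot)$ is $\mu$-strongly concave.

**Assumption 2.2 (Interpolation).** For every $\theta$ there is a $v^*(\theta)$ such that $\nabla_vF_i(\theta,v^*(\theta))=0$ for all $i$.

**Assumption 2.3 (Reweighted separable).** There are an orthogonal decomposition $v=(v_1,\dots,v_K)$ and weights $w_{ik}>0$ such that
$$F_i(\theta,v)=R_i(\theta)+\sum_{k=1}^Kw_{ik}f_k(\theta,v_k).$$

Assumption 2.3 implies Assumption 2.2. The algorithm is given neither the decomposition nor the weights.

**Noise.** Let $\sigma^2\in[0,\infty]$ bound the variance of $\nabla_\theta F_i(\theta,v)$ over a uniform index $i$, for all $(\theta,v)$. Set
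$$N=\min\{n,\,1+\sigma^2/\epsilon^2\}.$$
The lower bounds impose no variance restriction, so for them $N=n$.

**Shared curvature.** We normalize $L=1$ except in statements of complexity. Define
$$\phi_i(\theta)=F_i(\theta,v^*(\theta)),\qquad G_i(\theta,v)=\phi_i(\theta)-F_i(\theta,v),\qquad \psi_i=\phi_i+\|\cdot\|^2,$$
and let $D_i(\theta',\theta)=\psi_i(\theta')-\psi_i(\theta)-\langle\nabla\psi_i(\theta),\theta'-\theta\rangle$. Symbols without an index denote averages over $i$. By Danskin's theorem, $\nabla\phi_i(\theta)=\nabla_\theta F_i(\theta,v^*(\theta))$.

**Lemma 2.4.** *Let Assumptions 2.1 and 2.2 hold. Write $s=\theta'-\theta$ and $d=v^*(\theta')-v^*(\theta)$. Then*
$$\tfrac12\big(\|s\|^2+\|d\|^2/\kappa\big)\le G_i(\theta',v^*(\theta))+\tfrac12\|s\|^2\le D_i(\theta',\theta), \tag{2}$$
$$D_i(\theta',\theta)\le\min\big\{4\sqrt\kappa\,D(\theta',\theta),\ 4\kappa\|s\|^2\big\}, \tag{3}$$
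$$\|\nabla\phi_i(\theta')-\nabla\phi_i(\theta)\|^2\le\|s\|^2+\|d\|^2\le2\kappa D(\theta',\theta). \tag{4}$$

Thus each $\psi_i$ is $1$-strongly convex and $8\kappa$-smooth, but only $4\sqrt\kappa$-smooth relative to the average $\psi$.

### 2.2 Review of Finite-Sum Methods

**Definitions.** A query $(i,\theta,v)$ returns $\nabla F_i(\theta,v)$. The goal is a point $\hat\theta$ with $\mathbb E\|\nabla\phi(\hat\theta)\|\le\epsilon$. An algorithm is *linear-span* if every queried or returned $\theta$ lies in the span of the $\theta$-gradients seen so far, and likewise for $v$. Indices and coefficients may be chosen in any way. The notation $\tilde O$ hides powers of logarithms of $\kappa$, $N$, $L\Delta/\epsilon^2$ and $2+L\|v^*(0)\|/\epsilon$.

**Min-max problems.** In units of $L\Delta\epsilon^{-2}$, SREDA costs $\sqrt n\,\kappa^2$ when $n\ge\kappa^2$ (Luo et al., 2020). Under averaged smoothness, Zhang et al. (2021) obtain $\tilde O(n+n^{3/4}\sqrt\kappa)$, together with a linear-span lower bound $\sqrt{n\kappa}$ when $\kappa\ge2n$. Zhou (2026) and Peng et al. (2026b) give more recent bounds in the averaged-smooth model. To our knowledge, none of these works exploits Assumption 2.2.

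**Minimization.** For smooth nonconvex sums, the factor $n^{2/3}$ of SVRG (Reddi et al., 2016) was improved to $\sqrt n$ by Fang et al. (2018). Peng et al. (2026a) proved $\sqrt n$ optimal for individually smooth components. Condat and Richtárik (2025) treat weakly convex components. Applied to the $\phi_i$, their step size is of order $1/(L\sqrt{n\kappa})$ for $n\ge\kappa$. Dragomir et al. (2021) study variance reduction under relative smoothness, but need additional regularity of the Bregman divergence, which is not available here.

## 3 RSGDA with Nested Anchors

The method takes proximal steps on $\phi$ with an inexact linear term. RSGDA with a control variate computes each step. Recall that an iteration of RSGDA samples a component and tosses a coin. It takes a descent step of size $\alpha$ with probability $p$, and an ascent step of size $\eta$ otherwise.

> **Algorithm 1: $\mathrm{Prox}(\bar\theta,\bar v,g)$**
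>
> Set $S=\lceil\log_2 8\kappa\rceil$ and $\tau=c/(\kappa S^2)$.
>
> For $s=0,\dots,S$, run $\lceil C\tau^{-1}\log2\kappa\rceil$ iterations of RSGDA from $(\bar\theta,\bar v)$, with $p=\frac12$, $\alpha=2^{-s}\tau$ and $\eta=\frac18$, on the components
> $$H_i^s(\theta,v)=F_i(\theta,v)+\langle g-\nabla_\theta F_i(\bar\theta,\bar v),\theta\rangle+\|\theta-\bar\theta\|^2+\sum_{j<s}2^{j-1}\|\theta-z_j\|^2,$$
> and let $z_s$ be the last $\theta$-iterate.
>
> Return $z_S$.

A *refresh* computes $\nabla_\theta F(\theta,v)$ exactly, or estimates it from $\lceil1+\sigma^2/(\gamma\epsilon)^2\rceil$ samples, whichever is cheaper.

> **Algorithm 2: RSGDA with nested anchors**
>
> **Inputs:** $T$, a power of two $U$, $\gamma\in(0,1]$, and batch sizes $b_V$. Set $\theta_{-1}=0$.
>
> For $t=-1,0,\dots,T-1$:
>
> 1. Find $v_t$ with $\|v_t-v^*(\theta_t)\|\le\gamma\epsilon$ by accelerated gradient ascent on $F_1(\theta_t,\cdot)$.
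> 2. If $t=-1$ or $U$ divides $t$, let $g_t$ be a refresh at $(\theta_t,v_t)$. Otherwise, let $V$ be the largest power of two dividing $t$, draw $b_V$ independent uniform indices, and set
> $$g_t=g_{t-V}+\frac1{b_V}\sum_{i\text{ drawn}}\big[\nabla_\theta F_i(\theta_t,v_t)-\nabla_\theta F_i(\theta_{t-V},v_{t-V})\big].$$
> 3. Set $\theta_{t+1}=\mathrm{Prox}(\theta_t,v_t,g_t)$.
>
> Draw $t$ uniformly from $\{0,\dots,T-1\}$. Return $\mathrm{Prox}(\theta_t,v_t,g)$, where $g$ is a new refresh.

Nested anchors go back to Zhou et al. (2018). The growing regularization in Algorithm 1 is due to Allen-Zhu (2018); see also Foster et al. (2019). What is new is that the batches may be too small to make $\|g_t-\nabla\phi(\theta_t)\|$ small. The next proposition, our central result, replaces that requirement.

**Proposition 3.1.** *Let Assumptions 2.1 and 2.2 hold. Fix points $a,a'$ and $0<\lambda\le\gamma\le1$. Let $\xi$ be the error of the mean of $b$ independent samples of $\nabla\phi_i(a')-\nabla\phi_i(a)$. Put $B(\theta)=D(\theta,a)+D(\theta,a')$ and*
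$$Z=\sup_{\theta,\theta'}\Big\{\langle\xi,\theta-\theta'\rangle-\gamma\|\theta-\theta'\|^2-\lambda B(\theta)-\lambda B(\theta')\Big\}.$$
*Then $\mathbb EZ\le C\lambda D(a,a')$ provided that*
$$b\ \ge\ \frac C\gamma\log^2\!\Big(\frac{2\kappa}\lambda\Big)\min\Big\{\frac\kappa\lambda,\ \frac{\sqrt\kappa}{\lambda^{2}}\Big\}. \tag{5}$$
*Under Assumption 2.3, the term $\sqrt\kappa/\lambda^2$ can be replaced by $\sqrt\kappa/\lambda^{3/2}$.*

The bound is dimension-free and uniform in $\theta,\theta'$. It therefore applies to later iterates, even though they depend on $\xi$. Over $V$ proximal steps, $B$ is typically at most of order $V^2\epsilon^2$, so we need $\lambda\approx V^{-2}$. The three possible batch sizes become $\kappa V^2$, $\sqrt\kappa V^4$ and $\sqrt\kappa V^3$. A Euclidean analysis gives only the first.

### 3.1 Upper bounds

**Corollary 3.2.** *Let Assumptions 2.1 and 2.2 hold. With the parameters of Appendix A.4, Algorithm 2 returns $\hat\theta$ with $\mathbb E\|\nabla\phi(\hat\theta)\|^2\le\epsilon^2$. Its expected number of queries is*
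$$\tilde O\Big(N+\frac{L\Delta}{\epsilon^2}\Big[\kappa+\min\big\{N^{3/4}\kappa^{1/8},\ \sqrt{N\kappa}\big\}\Big]\Big).$$
*Under Assumption 2.3, the term $N^{3/4}\kappa^{1/8}$ can be replaced by $N^{2/3}\kappa^{1/6}$.*

**Comparison with plain RSGDA.** Since $N^{3/4}\kappa^{1/8}\le N+\sqrt\kappa$, the bound is at most $\tilde O(\kappa\epsilon^{-2}+\epsilon^{-4})$ for fixed $L,\Delta,\sigma$. The factor $\kappa^2$ in front of $\epsilon^{-4}$ in Sebbouh et al. (2022) is gone. Unlike their method, ours evaluates a sampled component at more than one point.

### 3.2 Lower bounds

**Proposition 3.3.** *Let $\kappa\ge C$ and $n\ge C\sqrt\kappa$, and consider one of the following classes.*

*(a) Assumptions 2.1 and 2.3 hold, and $R=\min\{n^{2/3}\kappa^{1/6},\sqrt{n\kappa}\}$.*

*(b) Only Assumption 2.1 holds, and $R=\min\{n,\sqrt{n\kappa}\}$.*

*If $RL\Delta/\epsilon^2\ge Cn$, the class contains an instance on which any output of a linear-span algorithm after fewer than $cRL\Delta/\epsilon^2$ queries has $\|\nabla\phi\|>2\epsilon$.*

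Part (b) is a simple baseline, for which we claim no novelty. Both parts use a chain in the style of Carmon et al. (2020). They also hide a direction in a small imbalance of signs across components, an idea credited to Peng et al. (2026a).

**Corollary 3.4.** *In the range of parameters of Proposition 3.3(a), the optimal expected number of queries of linear-span algorithms is*
$$\tilde\Theta\Big(\min\{n^{2/3}\kappa^{1/6},\sqrt{n\kappa}\}\,\frac{L\Delta}{\epsilon^2}\Big)$$
*for reweighted separable problems with $n\ge\kappa^{5/4}$, and for all interpolating problems with $n\ge\kappa^2$.*

Indeed, Algorithm 2 is linear-span, and its additive terms are dominated in this range. Conversely, Markov's inequality forces a successful algorithm to reach the query threshold with probability at least $1/2$.

These results have two consequences.

**(a) Interpolation helps, but only up to a point.** For $n=\kappa^x$ with $1<x<3/2$, Corollary 3.2 is polynomially smaller than the lower bound of Proposition 3.3(b). For reweighted problems this holds whenever $1<x<2$. For $n\ge\kappa^2$, interpolation no longer lets an algorithm go below $\sqrt{n\kappa}$.

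**(b) The exponent $2/3$ can be optimal.** In smooth minimization, $n^{2/3}$ reflected a weakness of SVRG. For reweighted problems with $\kappa^{5/4}\le n\le\kappa^2$, it is the true dependence on $n$ among linear-span methods.

## 4 Application

**Distributionally robust training with several weightings.** In the formulation of Sinha et al. (2018), each example $(x_k,y_k)$ has its own adversarial input $v_k$, and
$$f_k(\theta,v_k)=\ell(\theta;v_k,y_k)-\gamma_0\|v_k-x_k\|^2.$$
For a smooth loss and large $\gamma_0$, this function is strongly concave in $v_k$. A single $f_k$ is constant in the other blocks, so it does not by itself satisfy Assumption 2.1.

Suppose instead that each of $n$ parties evaluates its own positive weighting of the examples, plus a smooth loss of its own. Assumptions 2.1 and 2.3 then hold, with $\kappa$ depending on the range of the weights. Corollary 3.2 bounds the number of evaluations requested from the parties. The lower bound concerns this same access model, and does not cover methods that can read the weights or query the $f_k$ separately.

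**Conclusion.** A shared maximizer forces the components to share their curvature, which lets a gradient estimate remain useful when its norm error is large. We determined the resulting complexity for reweighted separable problems with $n\ge\kappa^{5/4}$, and for all interpolating problems with $n\ge\kappa^2$. We have not settled smaller $n$, or lower bounds beyond linear-span algorithms.

# APPENDIX

Appendix A proves Lemma 2.4, Proposition 3.1 and Corollary 3.2. Appendix B proves Proposition 3.3.

## A Proofs of the upper bounds

### A.1 Proof of Lemma 2.4

Write $\hat G=G_i(\theta',v^*(\theta))$. Smoothness of $F_i(\cdot,v^*(\theta))$ gives
$$\hat G+\tfrac12\|s\|^2\le D_i(\theta',\theta)\le\hat G+\tfrac32\|s\|^2.$$
Strong concavity and $\nabla_vF_i(\theta,v^*(\theta))=0$ give
$$\frac{\|d\|^2}{2\kappa}\le\hat G\le\langle\nabla_vF_i(\theta',v^*(\theta)),d\rangle\le\|s\|\|d\|.$$
This proves (2), and shows that $\|d\|\le2\kappa\|s\|$.

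Because $d$ is the same for all components, averaging (2) yields
$$\|s\|\|d\|\le\tfrac{\sqrt\kappa}2\big(\|s\|^2+\|d\|^2/\kappa\big)\le\sqrt\kappa\,D(\theta',\theta).$$
Both bounds in (3) follow. Finally, (4) follows from joint smoothness and (2). ∎

### A.2 Proof of Proposition 3.1

Write $D_0=D(a,a')=B(a)$ and $x_i=\nabla\phi_i(a')-\nabla\phi_i(a)$. We treat the three batch sizes in turn.

**Batch size $\kappa/\lambda$.** We have $Z\le\|\xi\|^2/(4\gamma)$. By (4), $\mathbb E\|\xi\|^2\le2\kappa D_0/b$, which proves the claim.

**Batch size $\sqrt\kappa/\lambda^2$.** We construct a regularizer comparable to $B$ whose Hessian controls the noise at every point. We then use leave-one-out stability, in the spirit of Shalev-Shwartz et al. (2010). The regularizer appears only in the proof.

The argument uses only
$$I\preceq\nabla^2\psi_i\preceq8\kappa I,\qquad \nabla^2\psi_i\preceq4\sqrt\kappa\,\nabla^2\psi.$$
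These inequalities hold after mollification, by Lemma 2.4. We may therefore assume that the $\psi_i$ are smooth. The general case follows in the limit, since suprema are lower semicontinuous and there are finitely many possible batches.

Set $\theta^t=a+t(\theta-a)$ and
$$P_a(\theta)=\int_0^1\frac{D(\theta^t,a)}{t^2(1-t+1/\kappa)}\,dt,\qquad\text{so that}\qquad\nabla^2P_a(\theta)=\int_0^1\frac{\nabla^2\psi(\theta^t)}{1-t+1/\kappa}\,dt.$$
Convexity and smoothness give $D(\theta^t,a)\le\min\{t,8\kappa t^2\}D(\theta,a)$. Hence $P=B+P_a+P_{a'}$ satisfies
$$B\le P\le\ell B,\qquad \ell=C\log2\kappa.$$

For any vector $h$, Cauchy–Schwarz gives
$$
\begin{aligned}
\langle\nabla\psi_i(\theta)-\nabla\psi_i(a),h\rangle^2
&\le\int_0^1\big(1-t+\tfrac1\kappa\big)\nabla^2\psi_i(\theta^t)[\theta-a,\theta-a]\,dt\cdot\int_0^1\frac{\nabla^2\psi_i(\theta^t)[h,h]}{1-t+1/\kappa}\,dt\\
&\le17D_i(\theta,a)\cdot4\sqrt\kappa\,\nabla^2P(\theta)[h,h].
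\end{aligned}\tag{6}
$$
Here we used Taylor's formula and $8\|\theta-a\|^2\le16D_i(\theta,a)$. The same bound holds with $a'$ in place of $a$. By Jensen's inequality, it also holds for the average $\psi$.

Write $\xi=\frac1b\sum_{j\le b}\xi_j$, where $\xi_j$ is the centered sample with index $i_j$. Define
$$\beta_j=D_{i_j}(\cdot,a)+D_{i_j}(\cdot,a')+B,\qquad \|y\|_\theta^2=\langle y,\nabla^2P(\theta)^{-1}y\rangle.$$
At any $\theta$, both $\xi_j$ and $\nabla\beta_j(\theta)$ are signed sums of the four gradient differences controlled by (6). Consequently,
$$\|\xi_j\|_\theta^2+\|\nabla\beta_j(\theta)\|_\theta^2\le C\sqrt\kappa\,\beta_j(\theta)\qquad\text{for all }\theta. \tag{7}$$

Let $\nu=\lambda/\ell$, and let $\vartheta(p)$ maximize $\langle p,\cdot\rangle-\nu P$. Its Jacobian is $(\nu\nabla^2P(\vartheta(p)))^{-1}$. Along the path $t\mapsto\vartheta(p+t\xi_j/b)$, inequality (7) bounds the derivatives of both $\beta_j$ and $\langle\xi_j,\cdot\rangle$ by $\omega\beta_j$, where
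$$\omega=\frac{C\sqrt\kappa}{\nu b}\le\frac\nu{12}.$$
Grönwall's inequality then gives
$$\langle\xi_j,\vartheta(p+\xi_j/b)-\vartheta(p)\rangle\le3\omega\,\beta_j(\vartheta(p)).$$

Put $p_k=\frac1b\sum_{j\le k}\xi_j$ and $m_k=\mathbb EB(\vartheta(p_k))$. By exchangeability, and because $\xi_k$ is centered and independent of $p_{k-1}$,
$$\mathbb E\langle p_k,\vartheta(p_k)-a\rangle=\tfrac kb\,\mathbb E\langle\xi_k,\vartheta(p_k)-\vartheta(p_{k-1})\rangle\le6\omega m_{k-1}\le\tfrac\nu2m_{k-1}.$$
Comparing the maximizer with the point $a$ gives $m_0\le P(a)$ and $m_k\le P(a)+m_{k-1}/2$. Thus $m_k\le2P(a)$ for all $k$, and
$$\mathbb E\sup_\theta\{\langle\xi,\theta-a\rangle-\lambda B(\theta)\}\le\mathbb E\sup_\theta\{\langle\xi,\theta-a\rangle-\nu P(\theta)\}\le\nu P(a)\le\lambda D_0.$$
The same argument applies to $-\xi$. Adding the two bounds gives $\mathbb EZ\le2\lambda D_0$.

**Batch size $\sqrt\kappa/\lambda^{3/2}$, under Assumption 2.3.** Rescale each $f_k$ so that $\min_iw_{ik}=1$. Then $f_k$ is $\kappa^{-1}$-strongly concave in $v_k$, and its average weight satisfies $\bar w_k\ge1$. Put
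$$v=v^*(a),\qquad v'=v^*(a'),\qquad d=v'-v,\qquad r_k(\theta)=f_k(\theta,v'_k)-f_k(\theta,v_k).$$

For a set $A$ of blocks, let $v^A$ agree with $v'$ on $A$ and with $v$ elsewhere. Then $\sum_{k\in A}w_{ik}r_k=F_i(\cdot,v^A)-F_i(\cdot,v)$, so
$$\Big\|\sum_{k\in A}w_{ik}\nabla r_k\Big\|\le\|d_A\|. \tag{8}$$
Comparing each $f_k(\theta,\cdot)$ with its maximum and using (2) gives
$$\sum_k\bar w_k|r_k(\theta)|\le G(\theta,v)+G(\theta,v')\le B(\theta). \tag{9}$$

Split the weights at $W=\sqrt{\kappa\lambda}$, writing
$$x_i=h_i+\sum_kw_{ik}\mathbf 1\{w_{ik}\le W\}\nabla r_k(a).$$
Here $h_i$ consists of $\nabla_\theta F_i(a',v')-\nabla_\theta F_i(a,v')$ and the terms with $w_{ik}>W$. Strong concavity and (2) give
$$\sum_kw_{ik}\|d_k\|^2\le2\kappa G_i(a,v')\le2\kappa D_i(a,a').$$
With (8), this yields $\|h_i\|^2\le4D_0+4\kappa D_i(a,a')/W$. The sampling error $\bar h$ of the $h_i$ therefore satisfies
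$$\mathbb E\|\bar h\|^2\le\frac{8\kappa D_0}{Wb}.$$

We now have $\xi=\bar h+\sum_kc_k\nabla r_k(a)$, where $c_k$ is the sampling error of the truncated weights in block $k$. Those weights lie in $[0,W]$ and have variance at most $W\bar w_k$. Let
$$\mathcal A=\{k:|c_k|>\lambda\bar w_k/3\}.$$
Bernstein's inequality gives $\mathbb P(k\in\mathcal A)\le2e^{-b\lambda^2/(27W)}$.

The vector $h'=\sum_{k\in\mathcal A}c_k\nabla r_k(a)$ is a difference of two averages of vectors covered by (8). Hence $\|h'\|\le2\|d_{\mathcal A}\|$, and
$$\mathbb E\|h'\|^2\le16\kappa D_0\,e^{-b\lambda^2/(27W)}.$$

It remains to control $r=\sum_{k\notin\mathcal A}c_kr_k$. By (9), $|r|\le\lambda B/3$. Moreover, $r$ is a convex combination of functions of the form
$$\tfrac\lambda3\sum_k\pm\bar w_kr_k=\tfrac\lambda3\big[F(\cdot,v^A)-F(\cdot,v^{A^c})\big],$$
so it is $\frac{2\lambda}3$-smooth. Therefore
$$|\langle\nabla r(a),\theta-a\rangle|\le|r(\theta)|+|r(a)|+\tfrac\lambda3\|\theta-a\|^2\le\lambda B(\theta)+\tfrac\lambda3D_0.$$
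It follows that $Z\le\|\bar h+h'\|^2/(4\gamma)+\lambda D_0$. For the stated batch size, both second moments above are at most $C\gamma\lambda D_0$. ∎

### A.3 The proximal subroutine

**Lemma A.1.** *Suppose that $\|\bar v-v^*(\bar\theta)\|\le\epsilon$. Define*
$$e=g-\nabla_\theta F(\bar\theta,\bar v),\qquad\Psi=\phi+\langle e,\cdot\rangle+\|\cdot-\bar\theta\|^2,\qquad\delta=\Psi(\bar\theta)-\min\Psi.$$
*Algorithm 1 makes $\tilde O(\kappa)$ queries, and $\mathbb E\|\nabla\Psi(z_S)\|^2\le\delta+\epsilon^2$.*

*Proof.* The function $\Psi^s=\max_vH^s$ is $2^s$-strongly convex. Let $z_s^*$ be its minimizer.

Within stage $s$, write $x=\theta-z_s^*$, $y=v-v^*(z_s^*)$ and $\hat G=G(z_s^*,v)$, so that $\hat G\ge\|y\|^2/(2\kappa)$. Let $M_s$ be the initial value of $\|x\|^2+\|y\|^2$. Convexity in $\theta$ and concavity in $v$ give
$$\langle\nabla_\theta H^s,x\rangle-\langle\nabla_vH^s,y\rangle\ge H^s(\theta,v^*(z_s^*))-H^s(z_s^*,v)\ge2^{s-1}\|x\|^2+\hat G.$$

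At the saddle point, every $\nabla_vH_i^s$ vanishes by interpolation, and $\nabla_\theta H_i^s$ has mean zero and variance at most $M_s$. Smoothness, together with $\|\nabla_vF_i(z_s^*,v)\|^2\le2G_i(z_s^*,v)$, gives
$$\mathbb E_i\|\nabla_vH_i^s\|^2\le2\|x\|^2+4\hat G,\qquad\mathbb E_i\|\nabla_\theta H_i^s\|^2\le27\cdot4^s\|x\|^2+3\|y\|^2+3M_s.$$

Let $\mathcal E=\|x\|^2/\alpha+\|y\|^2/\eta$. For $\tau\le1/(108\kappa)$, expanding one iteration of RSGDA yields
$$\mathbb E\,\mathcal E^+\le\mathcal E-2^{s-2}\|x\|^2-\tfrac12\hat G+\tfrac32\alpha M_s\le(1-\tau/4)\mathcal E+\tfrac32\alpha M_s.$$
After the prescribed number of iterations, $4^s\mathbb E\|z_s-z_s^*\|^2\le7\tau\,\mathbb EM_s$.

Now $D(\bar\theta,z_0^*)=\delta$ and $D(z_s^*,z_0^*)\le\frac12\|\nabla\Psi(z_s^*)\|^2$. Thus (4) gives $M_s\le C\kappa(\delta+\epsilon^2+\|\nabla\Psi(z_s^*)\|^2)$. With a small enough constant in $\tau$,
$$4^s\,\mathbb E\|z_s-z_s^*\|^2\le\frac{\delta+\epsilon^2+\mathbb E\|\nabla\Psi(z_s^*)\|^2}{20S^2}. \tag{10}$$

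Put $\varrho=\sqrt{\delta+\epsilon^2}/(4S)$. We show by induction that $\|z_s-z_s^*\|_{L^2}\le2^{-s}\varrho$. Strong convexity gives $\|z_{j+1}^*-z_j^*\|\le\frac12\|z_j-z_j^*\|$. If the claim holds for all $j<s$, then $\|z_s^*-z_j\|_{L^2}\le2^{1-j}\varrho$. Since
$$\nabla\Psi(z_s^*)=-\sum_{j<s}2^j(z_s^*-z_j),$$
we get $\|\nabla\Psi(z_s^*)\|_{L^2}\le2S\varrho$, and (10) closes the induction.

Finally, $\Psi$ is $8\kappa$-smooth and $2^S\ge8\kappa$. Hence $\|\nabla\Psi(z_S)\|_{L^2}\le(2S+1)\varrho\le\sqrt{\delta+\epsilon^2}$. ∎

### A.4 Proof of Corollary 3.2

Take
$$T=\lceil\Delta/\epsilon^2\rceil,\qquad J=1+\log_2U,\qquad\gamma=\frac c{J\log2T}.$$
Let $b_V$ be the smallest batch size allowed by Proposition 3.1 for $\lambda=\gamma/V^2$. We prove that $\mathbb E\|\nabla\phi(\hat\theta)\|^2\le C\epsilon^2$, which suffices after rescaling $\epsilon$ by a constant.

**Notation.** Let $e_t,\Psi_t,\delta_t$ be the quantities of Lemma A.1 at step $t$, and let $\rho_t=\nabla\Psi_t(\theta_{t+1})$. Let $\theta_t^*$ minimize $\phi+\|\cdot-\theta_t\|^2$, and let $\delta_t^*$ be the decrease of this function from $\theta_t$ to $\theta_t^*$. Put
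$$u_t=\mathbb E\delta_t+\mathbb E\delta_t^*+\epsilon^2.$$
By strong convexity and Lemma A.1, the vectors $\rho_t$, $\theta_{t+1}-\theta_t$ and $\theta_t^*-\theta_t$ have second moments at most $Cu_t$. Also,
$$\nabla\phi(\theta_{t+1})=\rho_t-e_t-2(\theta_{t+1}-\theta_t),\qquad\nabla\phi(\theta_t^*)=-2(\theta_t^*-\theta_t). \tag{11}$$

Unrolling step 2 of the algorithm writes $e_j$ as a sum of at most $J$ errors of the kind in Proposition 3.1, plus a remainder. The error at level $V$ has its two anchors among the iterates with indices in $[j-2V,j]$. The remainder comes from the refresh and the inexact $v_t$, and its $L^2$ norm is at most $CJ\gamma\epsilon$.

**Divergences along the trajectory.** For $0\le t<T$ and integers $h\ge1$, define
$$\Phi_t(h)=h^2\sum_{s=-1}^{T-1}\frac{u_s}{h+|s-t|}.$$
Then $\Phi_t(h)\ge\epsilon^2$ and $\Phi_t(mh)\le m^2\Phi_t(h)$ for $m\ge1$.

Let $\mathcal X_t(h)$ consist of the points $\theta_s$ ($0\le s\le T$) and $\theta_s^*$ ($0\le s<T$) with $|s-t|\le h$. Let $\Theta$ be the smallest number such that
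$$\mathbb E[D(x,x')+D(x',x)]\le\Theta\,\Phi_t(h)\qquad\text{for all }t,h\text{ and all }x,x'\in\mathcal X_t(h).$$
It is finite because the iterates take finitely many values.

Fix $t$, $h$ and $x,x'\in\mathcal X_t(h)$. Cauchy–Schwarz gives
$$\mathbb E\|x-x'\|^2\le Ch\sum_{|s-t|\le h+1}u_s\le C\Phi_t(h).$$
If $|j-t|\le h+1$, the level-$V$ anchors of $e_j$ belong to $\mathcal X_t(4hV)$. Apply Proposition 3.1 conditionally on these anchors. The contribution of that level to $\mathbb E|\langle e_j,x-x'\rangle|$ is at most
$$C\gamma\Phi_t(h)+C\gamma V^{-2}\Theta\,\Phi_t(4hV).$$
Summing over levels and adding the remainder gives
$$\mathbb E|\langle e_j,x-x'\rangle|\le CJ\gamma(1+\Theta)\Phi_t(h). \tag{12}$$

Now substitute (11) and (12) into the identity
$$D(x,x')+D(x',x)=\langle\nabla\phi(x)-\nabla\phi(x'),x-x'\rangle+2\|x-x'\|^2.$$
This gives $\Theta\le C+CJ\gamma(1+\Theta)$. By the choice of $\gamma$, we conclude that $\Theta\le C$.

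**Descent.** Define
$$E_t=\mathbb E|\langle e_t,\theta_{t+1}-\theta_t\rangle|+\mathbb E|\langle e_t,\theta_t-\theta_t^*\rangle|.$$
For $t\ge0$, use (12) with $h=1$. For $t=-1$, only a refresh error is present, so $E_{-1}\le C\gamma u_{-1}$. Hence
$$\sum_tE_t\le CJ\gamma\log(2T)\sum_tu_t\le\tfrac1{10}\sum_tu_t.$$

We have $\Psi_t(\theta_{t+1})\le\min\Psi_t+\frac12\|\rho_t\|^2$ and $\min\Psi_t\le\Psi_t(\theta_t^*)$. With Lemma A.1, these give
$$\mathbb E\phi(\theta_{t+1})\le\mathbb E\phi(\theta_t)-\tfrac12\mathbb E\delta_t+\tfrac12\epsilon^2+E_t,\qquad\mathbb E\delta_t^*\le\mathbb E\delta_t+E_t.$$
Summing yields
$$\sum_tu_t\le4\Delta+3(T+1)\epsilon^2+5\sum_tE_t,$$
and therefore $\sum_tu_t\le CT\epsilon^2$.

In particular, $\mathbb E\delta_t^*\le C\epsilon^2$ at the randomly chosen index. In the final call, $\mathbb E\|e\|^2\le\epsilon^2$, and strong convexity gives $\delta\le2\delta_t^*+\|e\|^2$. Lemma A.1 and the first identity in (11) now give $\mathbb E\|\nabla\phi(\hat\theta)\|^2\le C\epsilon^2$.

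**Cost.** Start step 1 from the previous $v$, and stop when $\|\nabla_vF_1\|\le\gamma\epsilon/\kappa$. Accelerated ascent needs $O(\sqrt\kappa)$ queries per constant factor of accuracy. Since $v^*$ is $2\kappa$-Lipschitz and the steps have second moments at most $CT\epsilon^2$, Jensen's inequality bounds the expected cost by $\tilde O(\sqrt\kappa)$.

Level $V$ is used at most $T/V$ times, and there are at most $T/U+3$ refreshes. The total cost is thus
$$\tilde O\Big(N+T\Big[\kappa+\frac NU+\min\{\kappa U,\ \sqrt\kappa\,U^3\}\Big]\Big),$$
with $U^2$ in place of $U^3$ under Assumption 2.3. Choose $U$ to be the best of $(N/\kappa)^{1/2}$, $(N/\sqrt\kappa)^{1/4}$ and, under Assumption 2.3, $(N/\sqrt\kappa)^{1/3}$, rounded up to a power of two that is at least one. This gives the stated bounds. ∎

## B Proof of Proposition 3.3

The instance is a chain of links. In each link, a scalar $a$ must travel a distance of order $U$ before the shared curvature releases a vector $X$. The vector must then move along a direction that cannot be found without querying $\Omega(n)$ components.

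### B.1 One link

Let $k=\lfloor c\sqrt\kappa\rfloor\ge1$ and set
$$W=\big\lceil(k^4/n)^{1/3}\big\rceil,\qquad m=\lfloor n/W\rfloor,\qquad s=\frac kW,\qquad U=\frac n{sW\sqrt m}.$$
Since $n\ge Ck$, we have $W\le k$ and $Wm\ge n/2$. Hence $\sqrt{nW}/k\le U\le\sqrt{2nW}/k$. Together with $nW^3\ge k^4$, this gives
$$1\le s\le U,\qquad76\le(n/k)^{1/3}\le U\le2\max\big\{(n/k)^{1/3},\sqrt n/k\big\}\le Cn/R. \tag{13}$$

Let $\Omega=\{1,\dots,W\}\times\{\pm1\}^m$ carry the uniform measure. Write $\mathsf E$ for integration over $\Omega$, and regard $\mathcal H=L^2(\Omega)$ as a Euclidean space.

Label $Wm$ of the components by pairs $(g,j)$. For $i=(g,j)$, let $z_i(\omega)$ be the $j$th sign of $\omega$ if the first coordinate of $\omega$ is $g$, and zero otherwise. For the remaining components, let $z_i=0$. The hidden direction is
$$u=m^{-1/2}\sum_iz_i,\qquad\text{with}\qquad\mathsf Eu^2=1,\quad\mathsf Eu^4\le3.$$
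Give the labelled components the weights $w_i^\pm=1+W\mathbf 1\{z_i=\mp1\}$, and the others $w_i^\pm=3/2$. All weights lie in $[1,2W]$, and their averages over $i$ are
$$\bar w^\pm=\frac32\mp\frac u{2sU}.$$

Define $h$ by $h(0)=0$ and
$$h'(t)=\min\{t,U\}+\frac t{3s^2}.$$
Its convex conjugate $h^*$ is $\frac12$-strongly convex and $3s^2$-smooth, with $(h^*)'(0)=0$. For $a\in\mathbb R$ and $X,y^+,y^-\in\mathcal H$, put
$$\Lambda_i(a,X,y)=\sum_\pm\mathsf E\Big[w_i^\pm\big((a\pm sX)y^\pm-h^*(y^\pm)\big)\Big]-3h(a).$$

The minimizing variables are $(a,X)$, and the maximizing variable is $v=ky$. The curvature in $v$ lies between $1/(2k^2)$ and $6Ws^2/k^2\le6$. The coupling between $v$ and $(a,X)$ has norm at most $CWs/k=C$. Thus $\Lambda_i$ is $C$-smooth and $1/(2k^2)$-strongly concave. It satisfies Assumption 2.3, with one block for each $(\omega,\pm)$.

Averaging over $i$ and maximizing over $y$ gives
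$$\Lambda(a,X)=\sum_\pm\mathsf E\big[\bar w^\pm h(a\pm sX)\big]-3h(a).$$

**Lemma B.1.** *The following properties hold.*

1. *$\Lambda(a,\cdot)$ is $1$-strongly convex, $\Lambda(a,0)=0$, and $\|\nabla_X\Lambda(a,0)\|\le2|a|/U$.*
2. *$\partial_a\Lambda(a,X)\le2\|X\|/U$.*
3. *Let $a\ge5U$ and $\zeta:\Omega\to[0,8]$. The minimizer $X^\circ$ of $\Lambda(a,\cdot)-\langle\zeta u,\cdot\rangle$ satisfies $uX^\circ\ge0$ and $|X^\circ|\ge\min\{|u|,4\}$ pointwise.*

*Proof.* For part 1, the weights $\bar w^\pm$ are positive and sum to $3$, while $h$ is $1/(3s^2)$-strongly convex. Moreover, $\nabla_X\Lambda(a,0)=-h'(a)u/U$.

For part 2, $h'$ is concave and $2$-Lipschitz. Jensen's inequality with weights $\bar w^\pm/3$ gives
$$\partial_a\Lambda\le3\,\mathsf E\Big[h'\Big(a-\frac{uX}{3U}\Big)-h'(a)\Big]\le\frac{2\|X\|}U.$$

For part 3, the minimization separates over $\omega$. When $|X(\omega)|\le4$, (13) gives $a\pm sX(\omega)\ge U$. The derivative at $\omega$ then equals
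$$X-\Big(1+\frac a{3s^2U}+\zeta\Big)u.$$
The derivative is increasing on the whole line, so its zero has the stated properties. ∎

### B.2 The chain

We use four scalar functions.

- $\chi$ is smooth, odd, nondecreasing and $1$-Lipschitz, with bounded second derivative. It satisfies $\chi(x)=x$ on $[-4,4]$ and $|\chi|\le5$.
- $\Gamma$ is smooth, vanishes on $(-\infty,\frac14]$, equals $1$ on $[\frac12,\infty)$, and satisfies $0\le\Gamma'\le8$.
- $q(a)=\int_{-\infty}^a(1-|t|)_+\,dt$, which takes values in $[0,1]$.
- $\pi(0)=0$, and $\pi'(a)$ equals $2a$ for $a\le0$, equals $-\min\{a,1\}$ on $[0,5U]$, and equals $a-5U-1$ for $a\ge5U$.

With $a_-=\max\{-a,0\}$, these choices give
$$\pi'(a)-q'(a)\le-1-a_-\qquad\text{for }a\le5U. \tag{14}$$

Let $\tilde u$ be $u$ clipped to $[-100,100]$, and define the score $\mathsf s(X)=\mathsf E[\tilde u\chi(X)]$. The score is $1$-Lipschitz and $C$-smooth. The components are
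$$F_i=\sum_{l=1}^T\Big[\Lambda_i(a_l,X_l,y_l)+\pi(a_l)-\Gamma_{l-1}\,q(a_l)\Big],\qquad\Gamma_0=1,\quad\Gamma_l=\Gamma(\mathsf s(X_l)).$$
Only neighboring links interact, so the $F_i$ are $C_1$-smooth for an absolute constant $C_1$. They are $1/(2k^2)$-strongly concave in $v$ and satisfy Assumption 2.3.

**Initial gap.** Lemma B.1(1) gives $\Lambda(a,X)\ge-2a^2/U^2$. Each link therefore contributes at least $\inf_a\{\pi(a)-2a^2/U^2\}-1\ge-CU$ to $\phi$. Since $\phi(0)\le0$,
$$\phi(0)-\inf\phi\le CUT. \tag{15}$$

**Lemma B.2.** *If $\|\nabla\phi\|\le\frac14$, then $\mathsf s(X_l)\ge\frac12$ for every $l$.*

*Proof.* We have $\nabla_{X_l}\phi=\nabla_X\Lambda(a_l,X_l)-\zeta u$ for some $\zeta:\Omega\to[0,8]$. Freeze this $\zeta$, and let $X^\circ$ minimize $\Lambda(a_l,\cdot)-\langle\zeta u,\cdot\rangle$. Lemma B.1(1) gives
$$\|X_l-X^\circ\|\le\tfrac14,\qquad\|X^\circ\|\le8+2|a_l|/U.$$

Suppose inductively that $\Gamma_{l-1}=1$. If $a_l<5U$, then Lemma B.1(2) and (14) give
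$$\partial_{a_l}\phi\le\frac{38}U+\frac{4(a_l)_-}{U^2}-1-(a_l)_-\le-\frac12,$$
which is a contradiction. Hence $a_l\ge5U$, and Lemma B.1(3) yields
$$\mathsf s(X_l)\ge\mathsf E\big[u^2\mathbf 1\{|u|\le4\}\big]-\tfrac14\ge1-\tfrac3{16}-\tfrac14\ge\tfrac12.$$
Thus $\Gamma_l=1$, and the induction continues. ∎

**Lemma B.3.** *A linear-span algorithm needs at least $nT/2000$ queries to produce a point with $\mathsf s(X_T)>\frac14$.*

*Proof.* Treat the output as one last query. Let $t_l$ be the index of the first query with $\mathsf s(X_l)>\frac14$, and set $t_0=1$.

If a query has $(a_l,X_l,y_l)=0$ and $\Gamma_{l-1}=0$, the response vanishes on link $l$. By induction, all responses before $t_{l-1}$ vanish on that link.

Before $t_l$ we have $\Gamma'(\mathsf s(X_l))=0$. The $X_l$ and $y_l$ parts of a response from component $i$ are then pointwise functions of $X_l$, $y_l$, $z_i$ and the scalar $a_l$. Let $\mathcal J$ be the set of components queried at times $t_{l-1},\dots,t_l-1$. By induction, the vector $X_l$ at time $t_l$ is a function of $(z_i)_{i\in\mathcal J}$.

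The conditional expectation of $u$ given these $z_i$ and the first coordinate of $\omega$ is $m^{-1/2}\sum_{i\in\mathcal J}z_i$. Its squared norm is at most $|\mathcal J|/(Wm)$. Also, $\|u-\tilde u\|\le\sqrt3/100$. Therefore
$$\frac14<\mathsf s(X_l)\le5\sqrt{\frac{|\mathcal J|}{Wm}}+\frac{5\sqrt3}{100}.$$
It follows that $t_l-t_{l-1}\ge|\mathcal J|\ge Wm/1000\ge n/2000$. Summing over $l$ proves the lemma. ∎

### B.3 Proof of part (a)

Replace each $F_i$ by $(L\rho^2/C_1)F_i(\cdot/\rho)$, where $\rho=8C_1\epsilon/L$. The components become $L$-smooth. They are $L/\kappa$-strongly concave if the constant in the definition of $k$ is small enough. The gradient threshold in Lemma B.2 becomes $2\epsilon$.

By (15), the initial gap is at most $C\epsilon^2UT/L$. We can therefore take
$$T=\Big\lfloor\frac{L\Delta}{C\epsilon^2U}\Big\rfloor,$$
which is at least one by (13) and the hypothesis on $\epsilon$. Lemmas B.2 and B.3 show that reaching $\|\nabla\phi\|\le2\epsilon$ takes at least $nT/2000\ge cRL\Delta/\epsilon^2$ queries. ∎

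### B.4 Proof of part (b)

Take $W=1$, $m=n$ and $U=\max\{76,\sqrt n/k\}$. Use a scalar $y=v/k$ and the link
$$\Lambda_i=\tfrac12\|X\|^2-\tfrac12(y-a)^2-\frac{\sqrt n}U\,y\,\langle z_i,X\rangle.$$
It is $C$-smooth and $k^{-2}$-strongly concave in $v$, but its maximizer now depends on $i$. Averaging and maximizing gives
$$\Lambda(a,X)=\tfrac12\|X\|^2-\frac aU\langle u,X\rangle+\frac{\langle u,X\rangle^2}{2U^2}.$$

Parts 1 and 2 of Lemma B.1 are immediate. In part 3,
$$X^\circ=\Big(\frac aU-\frac{\langle u,X^\circ\rangle}{U^2}+\zeta\Big)u,\qquad0\le\langle u,X^\circ\rangle\le\frac aU+8,$$
so the coefficient of $u$ is at least one. Sections B.2 and B.3 now apply as before, and $U\le Cn/R$ gives the claim. ∎
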